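# The Computational Price of Transfer Learning with Unreliable Source Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer to an $s$-sparse logistic model with Gaussian design in $\mathbb R^d$. The source is mostly correct in a band of width $\tau$ around the unknown decision boundary and is arbitrary elsewhere. Let $D=s\log(ed/s)$. Up to logarithmic factors, $\tau^{-2}$ target observations are necessary and sufficient to obtain the full benefit of such a source, but efficient algorithms need $D\tau^{-2}$. Between these thresholds, the cost of transfer with $n_Q$ target observations is $\exp\{\tilde\Theta(k)\}$, where $k=\min(1,D/n_Q)/\tau^2$. We give an algorithm with this cost, and we show that cheaper statistical query algorithms do no better than discarding the source. For unrestricted algorithms, we derive hardness from worst-case lattice problems. The barrier disappears if the source regression function can be evaluated at chosen points.

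## 1. Introduction

Labels from the population of interest are often scarce, while labels from a related population are plentiful. Transfer learning combines the two samples. Most of its theory asks how much information the source sample carries about the target. In high dimensions, one must also ask whether that information can be extracted in reasonable time.

Suppose that we observe $n_Q$ labeled points from a target distribution $Q$ and $n_P$ from a source distribution $P$. A classifier $\hat f$ is judged by its excess risk
$$\mathcal E_Q(\hat f)=Q(Y\ne \hat f(X))-Q(Y\neq f_Q^*(X)),$$
where $f_Q^*$ is the target Bayes classifier. Fan, Gao and Klusowski (2023) observed that the source needs to be reliable only near the target boundary. Their Transfer Around Boundary (TAB) classifier consults the source only where the target estimate is undecided. Their *ambiguity level* measures the source's failures in that band. For a sparse logistic target, the band has width about $\sqrt{s\log d/n_Q}$, which grows with the dimension.

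This raises the question studied here. Must the source be reliable on so wide a band, and what does it take to use a source that is reliable on a thinner one?

### 1.1 Related Literature

Minimax rates for transfer in classification were obtained by Hanneke and Kpotufe (2019), Cai and Wei (2021) and Reeve, Cannings and Samworth (2021); see Chen and Feng (2026) for recent work. In high-dimensional logistic regression, Tian and Feng (2023) and Fan et al. (2023) assume that the source is also logistic. The latter obtain the rate $(s\log d/n_P+\Delta^2)\wedge(s\log d/n_Q)$, up to logarithms, when the coefficient vectors form an angle of at most $\Delta$. Their general theorem allows other sources, but takes a good source classifier as an input.

Using a few trusted observations to choose among candidates from untrusted data goes back to Charikar, Steinhardt and Valiant (2017). The effect of supervision on computation has been studied for sparse Gaussian mixtures (Yi et al., 2016; Azar and Nadler, 2024). Klivans et al. (2026) study the complexity of learning under distribution shift with unlabeled target data.

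Our algorithms build on localization (Awasthi, Balcan and Long, 2017), its combination with polynomial regression (Daniely, 2015), and its implementation by Gaussian reweighting (Diakonikolas, Kane and Stewart, 2018). Theorem 4 adapts band-restricted gradient methods such as that of Zhang and Li (2021). Diakonikolas et al. (2024) showed that queries help in Gaussian agnostic learning. Those guarantees compare against the halfspace that best fits the labels, which here can be unrelated to the target.

Periodic labels are a known source of hardness, both for statistical queries (Song et al., 2017) and under lattice assumptions (Bruna et al., 2021; Song, Zadik and Bruna, 2021; Diakonikolas, Kane and Ren, 2023; Tiegel, 2023). The added difficulty here is that the learner holds a clean sample which already reveals the hidden direction with vanishing error. We handle it with an idea from the analysis of Gaussian leakage in cryptography (Brakerski and Döttling, 2020; Kim et al., 2023).

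### 1.2 Main Contribution

We impose no model on the source. We assume only that its ambiguity is small at all scales between $\Delta$ and $\tau$, and we call excess risk $\Delta^2$ *full transfer*. Put
$$D=s\log(ed/s),\qquad k=\frac{1\wedge (D/n_Q)}{\tau^2}.$$
Thus $\sqrt k$ is, up to logarithms, the width of the TAB band divided by the width of the reliable band. Ignoring logarithmic factors, there are three phases.

| Target sample size | What can be achieved | Theorems |
|---|---|---|
| $n_Q\ll\tau^{-2}$ | No procedure beats the rate $1/n_Q$, whatever $n_P$ is. | 2 |
| $\tau^{-2}\ll n_Q\ll D\tau^{-2}$ | Polynomially many source points suffice for full transfer, but its computational cost is $\exp\{\tilde\Theta(k)\}$. | 1, 3, 5, 6 |
| $n_Q\gg D\tau^{-2}$ | Full transfer takes quasi-polynomial time. It takes polynomial time on the subclass used in the hardness results. | 3, 4 |

The width of the TAB band is therefore a computational threshold. The statistical threshold is smaller by a factor $\sqrt D$. The hardness is also all-or-nothing: in the middle phase, a cheap algorithm cannot improve on the target-only rate by more than a constant factor. This holds unconditionally for statistical query algorithms. A version for all algorithms holds under a standard lattice assumption.

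For example, take $s=d$, $\tau=d^{-1/4}$ and $\Delta=1/d$. About $d^{1/2}$ target labels determine a classifier with excess risk $d^{-2}$. Polynomial-time algorithms need about $d^{3/2}$ target labels. With $d^{3/2-\epsilon}$ labels, $0<\epsilon\le 1/2$, the cost is $\exp\{\tilde\Theta(d^\epsilon)\}$.

### 1.3 Notation and Organization

Write $\mathbb S_s$ for the set of $s$-sparse unit vectors, $f_v(x)=\operatorname{sgn}(v^\top x)$, and $\varphi$ for the standard normal density. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_{L_2}$ is taken under $N(0,I_d)$. Positive constants $c,C$ depend only on the parameters $\gamma,\kappa,c_0$ of Section 2, and may change from line to line. Running times count arithmetic operations and draws from standard distributions.

Section 2 gives the model. Sections 3, 4 and 5 present the statistical limits, the algorithms and the computational lower bounds. All proofs are in the Appendix.

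## 2. Model

### 2.1 Problem Formulation

Labels take values in $\{-1,1\}$, the two samples are independent, and $Q_X=P_X=N(0,I_d)$ with $d\geq2$. The target is logistic:
$$\mathbb E_Q[Y\mid X=x]=\tanh(\beta^\top x/2),\qquad \|\beta\|_0\le s,\qquad 1/2\le\|\beta\|\le2 .$$
The source mean $m(x)=\mathbb E_P[Y\mid X=x]$ is any Borel function with values in $[-1,1]$. Let
$$w=\beta/\|\beta\|,\qquad T=w^\top X,\qquad S=\operatorname{sgn}(T)\,m(X).$$
Then $f_Q^*=f_w$, and $S$ is the signed strength of the source signal.

### 2.2 Source Data Ambiguity

Fix $\gamma\ge0$ and $\kappa\in(0,1/10]$.

**Definition 1 (Weighted Ambiguity Level).** For $0<z\le1$, let
$$\bar\varepsilon(z)=\mathbb E\big[\,|T|\,(\kappa|T|^\gamma-S)_+\,\mathbf 1\{|T|\le z\}\big].$$

This is the ambiguity level $\varepsilon$ of Fan et al. (2023), with the indicator of a weak signal replaced by the size of the shortfall. For $|T|\le1$, the target class probability $\eta^Q$ satisfies $|T|/9\le|\eta^Q-1/2|\le|T|/2$. Hence $\bar\varepsilon(z)\le18\,\varepsilon(z/2)$ when their constant is $C_\gamma=9^\gamma\kappa/2$.

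Fix a sufficiently small constant $c_0=c_0(\gamma,\kappa)>0$. Let $0<\tau\le1$ and $0<\Delta\le c_0\tau$.

**Definition 2 (Reliable Band).** The class $\Pi(\Delta,\tau)$ consists of the pairs $(Q,P)$ such that
$$\bar\varepsilon(z)\le c_0z^{2+\gamma}\qquad\text{for all }z\in[\Delta,\tau].$$
Its subclass $\Pi_0(\tau)$ consists of the pairs with $\bar\varepsilon(\tau)=0$.

Nothing is assumed on $\{|T|>\tau\}$. Fix $\delta\in(0,1/2)$ and put $L=\log\{d/(\Delta\delta)\}$. A procedure *achieves full transfer* on a class if, for every pair in the class, its excess risk is at most $\Delta^2$ with probability at least $1-\delta$. Procedures may depend on $s,\gamma,\kappa,\tau,\Delta$ and $\delta$.

### 2.3 Examples

**Example 1 (Locally Correct Source).** If the source and target regression functions agree on $\{|T|\le\tau\}$, the pair lies in $\Pi_0(\tau)$ with $\gamma=1$.

**Example 2 (Pretrained Classifier).** Suppose the source labels come from a classifier that disagrees with $f_w$ on at most a fraction $c_0/2$ of each band $\{|T|\le z\}$, $z\in[\Delta,\tau]$. Then the pair lies in $\Pi(\Delta,\tau)$ with $\gamma=0$.

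**Example 3 (Band-like Ambiguity).** If $S\ge\kappa|T|^\gamma-c_0\Delta^\gamma$ on $\{|T|\le\tau\}$, the pair lies in $\Pi(\Delta,\tau)$.

## 3. Statistical Limits

**Theorem 1 (Statistical Upper Bound).** If
$$n_Q\ge CL^2/\tau^2\qquad\text{and}\qquad n_P\ge CDL\,(\tau^{-2-2\gamma}+\Delta^{-1-2\gamma}),$$
then some procedure achieves full transfer on $\Pi(\Delta,\tau)$.

The dimension enters the condition on $n_Q$ only through $L$. The reason is that one source cannot be reliable around many well-separated hyperplanes. It narrows the search to $e^{CL^2}$ candidates, and the target data only choose among them.

**Theorem 2 (Statistical Lower Bound).** Let $s\ge C$ and $n_Q,n_P\geq1$. Then
$$\inf_{\hat f}\sup_{\Pi(\Delta,\tau)}\mathbb E\,\mathcal E_Q(\hat f)\ \ge\ c\Big[\Big\{\Delta^2+\Big(\frac D{n_P}\Big)^{\frac2{1+2\gamma}}\Big\}\wedge\frac D{n_Q}\wedge1\Big].$$
If $n_Q\le c/\tau^2$, the left side is also at least $c/n_Q$.

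The classes grow with $\Delta$, so Theorem 1 attains the term in braces up to logarithms once $n_Q\gtrsim L^2/\tau^2$ and $n_P\gtrsim DL\tau^{-2-2\gamma}$. The term $1\wedge(D/n_Q)$ is attained without source data (Lemmas 1 and 2). For $\gamma=1$, the exponent $2/3$ is familiar from maximum score estimation (Mukherjee, Banerjee and Ritov, 2021).

## 4. Algorithms

### 4.1 Trading Target Data for Computation

Given a set $\mathcal N$ of unit vectors and a batch of target data, *selecting from* $\mathcal N$ means maximizing $\sum_iY_iv^\top X_i$ over $v\in\mathcal N$. For $\mathcal N=\mathbb S_s$, this amounts to keeping the $s$ largest coordinates of $\sum_iY_iX_i$ in absolute value (compare Plan and Vershynin, 2013).

Use half of the target sample to select $u$ from $\mathbb S_s$, and start with $\theta=\theta_0:=1\wedge C\sqrt{(D+L)/n_Q}$. Split the other half into $\lceil 2L\rceil$ equal batches. Let $a=10^{-6}$. While $\theta>\Delta$, put
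$$z=\tau\wedge\frac\theta a,\quad h=\frac{az}\theta,\quad\lambda=\kappa(a^2z)^\gamma,\quad\sigma=\frac{ah}{\sqrt{2\log(16/\lambda)}},\quad M=I-(1-\theta)uu^\top,$$
and perform the following round.

- **Step I.** From fresh source data, compute a truncated Hermite series estimate $\hat F$ of
$$F(x)=\mathbb E\,m\big(M(\sqrt{1-\sigma^2}\,x+\sigma Z)\big),\qquad Z\sim N(0,I_d).$$
- **Step II.** Draw $\lceil CL/h\rceil$ base points $x_0\sim N(0,I_d)$. For each, average $y\operatorname{sgn}\hat F(\sqrt{1-h^2}\,x_0+hy)$ over $\lceil CdL\rceil$ draws of $y\sim N(0,I_d)$. Multiply the average by $M^{-1}$ and normalize it to obtain a candidate.
- **Step III.** If $h<1$, select the new $u$ from the candidates with a fresh target batch. If $h=1$, take the first candidate. Then halve $\theta$.

The map $M$ magnifies the region where the boundary may lie. Taking the sign of $\hat F$ removes the unknown amplitude of the source signal. Around a base point in the reliable band, $\operatorname{sgn}\hat F$ is nearly a halfspace, and Step II reads off its direction.

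**Theorem 3 (Computational Upper Bound).** Let $n_Q\ge CL^2/\tau^2$.

(a) The algorithm achieves full transfer on $\Pi(\Delta,\tau)$ using $\exp\{CL^3(1+k)\}$ source observations and time $\exp\{CL^3(1+k)\}+\operatorname{poly}(d,n_Q)$.

(b) If $m$ can be evaluated at chosen points, a modified Step I achieves full transfer in time $\operatorname{poly}(d,n_Q,1/\Delta,1/\delta)$, for every $k$.

In Example 2, part (b) corresponds to being able to run the pretrained classifier. By Theorem 5 below, this can be exponentially more useful than seeing its labels on random inputs.

### 4.2 Polynomial Time

**Theorem 4 (Polynomial-Time Transfer).** Let $\ell=\sqrt{1+\gamma\log(1/\Delta)}$, and consider the pairs with $\bar\varepsilon(z)\le c_0(z/\ell)^{2+2\gamma}$ for all $z\in[\Delta,\tau]$. If
$$n_Q\ge C\ell^2\{D+\log(1/\delta)\}/\tau^2\qquad\text{and}\qquad n_P\ge CsL\Delta^{-3-5\gamma},$$
then an algorithm running in time $\operatorname{poly}(d,n_Q,n_P)$ achieves full transfer on this class.

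This class contains $\Pi_0(\tau)$ for every $\gamma$, and it equals $\Pi(\Delta,\tau)$ when $\gamma=0$.

## 5. Computational Lower Bounds

Both lower bounds hold on $\Pi_0(\tau)$, where the source has no ambiguity inside the band.

### 5.1 Statistical Query Algorithms

A *statistical query learner* (Kearns, 1998) here sees the whole target sample and may process it without restriction. It accesses the source through adaptively chosen functions $\chi$ with $\|\chi\|_{L_2}\le1$. Each query returns $\mathbb E_P[Y\chi(X)]$ up to an adversarial error of at most $\xi$. Since $P_X$ is known, this covers all bounded queries in $(X,Y)$. Tolerance $\xi$ corresponds to a sample of size about $\xi^{-2}$.

**Theorem 5 (Statistical Query Lower Bound).** Let $s\ge C$ and $k\ge C$. Consider a learner that makes at most $e^{cD}$ queries with tolerance $\xi\ge e^{-c(k\wedge D)}$. There are a pair in $\Pi_0(\tau)$ and valid query answers for which
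$$\mathcal E_Q(\hat f)\ge c\,\{1\wedge (D/n_Q)\}$$
with probability at least $1/2$.

The algorithm of Theorem 3(a) can be run with statistical queries, and $k\le D$ under its hypothesis. In this model, the logarithm of the cost of transfer therefore lies between $ck$ and $CL^3k$ whenever $k\ge C$.

### 5.2 Arbitrary Algorithms

The problem $\mathrm{CLWE}(n,\nu)$ asks us to distinguish two laws from independent samples $(x,t)$ with $x\sim N(0,I_n)$. Under the null law, $t$ is uniform on $[0,1)$ and independent of $x$. Under the planted law,
$$t=\sqrt n\,v^\top x+\nu Z \pmod 1,\qquad Z\sim N(0,1),$$
for a hidden unit vector $v$.

Bruna et al. (2021, Theorem 1.1) prove the following. If $1/\operatorname{poly}(n)\le\nu\le1/10$ and $\mathrm{CLWE}(n,\nu)$ can be solved in polynomial time, then the worst-case lattice problems GapSVP and SIVP in dimension $n$ can be approximated within polynomial factors in quantum polynomial time. In their normalization, our frequency is $\sqrt{2\pi n}\ge2\sqrt n$ and our noise width is $\sqrt{2\pi}\,\nu$.

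**Theorem 6 (Reduction from Lattice Problems).** Let $s\ge C$, $n_Q\ge s\log s$ and $n_P\ge1$. Suppose an algorithm satisfies $\mathcal E_Q(\hat f)\le c\,s/n_Q$ with probability at least $0.9$ on every pair in $\Pi_0(\tau)$. Suppose that computing $\hat f$ and evaluating it at a point take time at most $\mathsf T$. Then, for every positive integer
$$n\le c\,\Big(s\wedge\frac s{n_Q\tau^2}\Big),$$
$\mathrm{CLWE}(n,\nu)$ can be solved in time $\operatorname{poly}(\mathsf T,d,n_Q,n_P)$. Here $\nu=1/10$ if $\gamma\ge1$, and $\nu=c/n_P$ if $\gamma<1$.

In particular, suppose that $s\wedge\{s/(n_Q\tau^2)\}\ge(dn_Q)^\epsilon$ for a fixed $\epsilon>0$. Unless these lattice problems are easy, no algorithm running in time $\operatorname{poly}(d,n_Q)$ beats the rate $s/n_Q$. When $s=d$, the lattice dimension is of order $k\wedge D$, which is the exponent in Theorem 5.

## 6. Conclusion

When a source is reliable only near the boundary, target data have two roles. About $\tau^{-2}$ observations identify where the source should be trusted. About $D\tau^{-2}$ observations make that region computationally accessible, and a shortfall is paid for exponentially.

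Several questions remain open. The exponents in Theorems 3 and 5 differ by a factor $L^3$, and Theorem 6 has $s$ in place of $D$. For $\gamma>0$, we do not know whether polynomial time is possible on all of $\Pi(\Delta,\tau)$ in the third phase. Our algorithms also rely on the Gaussian design and on knowledge of $\tau$.

## Appendix A. Auxiliary Results

**Lemma 1.** For a unit vector $v$ and any classifier $f$,
$$\mathcal E_Q(f_v)\le\|v-w\|^2,\qquad \mathcal E_Q(f)\ge\mathbb P(f\ne f_w)^2/20 .$$
Consequently, no classifier has excess risk below $\|w-w'\|^2/800$ under two targets with directions $w$ and $w'$.

*Proof.* We have $\mathcal E_Q(f)=\mathbb E[|\tanh(\beta^\top X/2)|\mathbf 1\{f\ne f_w\}]$, and the weight lies between $(|T|\wedge1)/5$ and $|T|$. The first claim follows from
$$\mathbb E[|T|\mathbf 1\{f_v\ne f_w\}]=\tfrac12\mathbb E[T(f_w-f_v)]=(1-v^\top w)/\sqrt{2\pi}.$$
For the second, put $p=\mathbb P(f\ne f_w)$ and use $\mathbb P(|T|\le p/2)\le p/2$. For the last, use $\mathbb P(f_w\ne f_{w'})=\angle(w,w')/\pi\ge\|w-w'\|/\pi$. ∎

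**Lemma 2.** Let $\hat u$ be selected from a fixed set $\mathcal N$ with $N$ target observations. Put $H=\log|\mathcal N|$ if $\mathcal N$ is finite, and $H=D$ if $\mathcal N=\mathbb S_s$. With probability at least $1-\delta$,
$$\|\hat u-w\|\le\min_{v\in\mathcal N}\|v-w\|+C\sqrt{\{H+\log(1/\delta)\}/N}.$$

*Proof.* Write $N^{-1}\sum Y_iX_i=\mu w+W$, where $\mu=\mathbb E[T\tanh(\|\beta\|T/2)]\ge c$ and $\mathbb EW=0$. Let $v_0$ attain the minimum. The vector $YX$ is sub-Gaussian with an absolute constant. A union bound therefore gives $W^\top(v-v_0)\le\epsilon\|v-v_0\|$ for all $v\in\mathcal N$, where $\epsilon=C\sqrt{\{H+\log(1/\delta)\}/N}$. For $\mathbb S_s$, take the union over $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $2s\wedge d$. By optimality of $\hat u$,
$$\tfrac\mu2\big(\|\hat u-w\|^2-\|v_0-w\|^2\big)\le W^\top(\hat u-v_0)\le\epsilon\big(\|\hat u-w\|+\|v_0-w\|\big),$$
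which proves the claim. ∎

**Lemma 3.** Let $\mathcal G$ be a class of $[-1,1]$-valued functions with at most $e^V$ distinct restrictions to any $2N$ points. Let $\hat{\mathbb E}$ be the mean over $N$ independent observations, and put $\epsilon=\{V+\log(N/\delta)\}/N$. With probability at least $1-\delta$,
$$|\hat{\mathbb E}g-\mathbb Eg|\le C\sqrt{\epsilon\,\mathbb E|g|}+C\epsilon\qquad\text{for all }g\in\mathcal G.$$

*Proof.* For indicators, this is the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Apply it to the sets $\{\pm g>t\}$, which have at most $2(2N+1)e^V$ restrictions. Then integrate over $t\in[0,1]$ and use Jensen's inequality. ∎

**Lemma 4.** Let $s\ge C$. There is a set $\mathcal V$ of $(s-1)$-sparse unit vectors orthogonal to $e_1$, with $\log|\mathcal V|\ge cD$, for which the following holds. For $\theta\in(0,1]$, let $Q_v$ be the target with coefficient $e_1+\theta v$ and direction $w_v$. Let $Q_0$ have coefficient $e_1$.

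(a) We have $\mathrm{KL}(Q_v,Q_0)\le\theta^2/8$, and $\|w_v-w_{v'}\|\ge\theta/3$ for $v\ne v'$. Any classifier has excess risk below $\theta^2/7200$ for at most one $v$.

(b) Let $v$ be uniform on $\mathcal V$, and let the data have law $\mathbb P_v$. Suppose that $\max_v\mathrm{KL}(\mathbb P_v,\mathbb P_0)\le\frac18\log|\mathcal V|$ for some law $\mathbb P_0$. Then any data-dependent list of at most $2|\mathcal V|^{1/2}$ elements misses $v$ with probability at least $1/2$.

*Proof.* Take $\mathcal V$ with pairwise distances at least $1/2$. It exists by Massart (2007, Lemma 4.10) if $4(s-1)\le d-1$, and by the Varshamov–Gilbert bound on $s-1$ coordinates otherwise. The second derivative of $\log(1+e^t)$ is at most $1/4$, so two logistic targets have divergence at most $\|\beta-\beta'\|^2/8$. Together with Lemma 1, this gives (a).

For (b), if the data were drawn from $\mathbb P_0$ independently of $v$, the list would contain $v$ with probability at most $2|\mathcal V|^{-1/2}$. By data processing, the true probability is at most
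$$\frac{\frac18\log|\mathcal V|+\log2}{\frac12\log|\mathcal V|-\log2}\le\frac12. \qquad ∎$$

## Appendix B. Proofs of the Statistical Limits

### B.1 Proof of Theorem 1

Use only $N=\lceil CDL(\tau^{-2-2\gamma}+\Delta^{-1-2\gamma})\rceil$ source observations, so that $\log N\lesssim L$, and write $\hat{\mathbb E}$ for their mean. Define
$$\phi_{v,z}(x)=\operatorname{sgn}(v^\top x)\mathbf 1\{z/2\le|v^\top x|\le z\},\qquad\lambda_z=\kappa(z/2)^\gamma.$$
For $z\in[\Delta,\tau]$ and any weight $\omega:\mathbb R^d\to[0,1]$, Definition 2 gives
$$\mathbb E_P[Y\phi_{w,z}\,\omega]\ge\lambda_z\mathbb E[|\phi_{w,z}|\,\omega]-2c_0z^{1+\gamma}.\tag{1}$$
We also use that affine halfspaces with $s$-sparse normals have at most $\binom ds(2N+1)^{s+1}\le e^{CD\log N}$ restrictions to $2N$ points.

**Step 1: Plausible directions.** Let $B$ be a large absolute constant, $z=\tau/(4B)$ and $K=\lceil B/z\rceil$. For small $c_0$ we have $z\ge\Delta$. Drop the index $z$, and put $p=\mathbb E|\phi_v|\in[z/5,z]$.

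Given $v_1,\dots,v_K\in\mathbb S_s$, let $N_\pm(x)$ count the indices $j$ with $\phi_{v_j}(x)=\pm1$. Set $\omega_j=(N_+\wedge N_-)/N_\pm$ where $\phi_{v_j}=\pm1$, and $\omega_j=0$ elsewhere. With $\Sigma=\sum_j\phi_{v_j}$, we have pointwise
$$\sum_j\omega_j\phi_{v_j}=0,\qquad\sum_j\omega_j|\phi_{v_j}|=\sum_j|\phi_{v_j}|-|\Sigma|.\tag{2}$$
Call $v\in\mathbb S_s$ *plausible* if, for every $K$-tuple and every $j$ with $v_j=v$,
$$\hat{\mathbb E}[Y\phi_v\omega_j]\ge\lambda\big(\mathbb E[|\phi_v|\omega_j]-p/4\big).\tag{3}$$
Apply Lemma 3 with $V=CKD\log N$. Our choice of $N$ makes all deviations at most $\lambda p/8$. Also $2c_0z^{1+\gamma}\le\lambda p/8$ for small $c_0$. By (1), $w$ is plausible with probability at least $1-\delta/3$.

**Step 2: There are few plausible directions.** Let $\theta\in[Bz,2]$. Suppose that $K$ plausible vectors lie within $\theta$ of a unit vector $u$ and are pairwise at least $\theta/2$ apart. We derive a contradiction.

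Let $\rho=v_i^\top v_j$ for $i\ne j$, and let $p_\rho$ be the standard bivariate normal density with correlation $\rho$. For $|\rho|<1$,
$$\mathbb E[\phi_{v_i}\phi_{v_j}]=2\int_{[z/2,z]^2}p_\rho(x,y)\big(1-e^{-2\rho xy/(1-\rho^2)}\big)\,dx\,dy .$$
The left side is nonpositive if $-1\le\rho\le0$. If $\rho>0$, then $1-\rho^2\ge\theta^2/8$, so it is at most $Cz^4/\theta^3$. Hence $\mathbb E\Sigma^2\le Kp+CK^2z^4/\theta^3$.

Given $\phi_{v_j}(X)\ne0$, the second moment of $u^\top X$ is at most $z^2+\theta^2\le2\theta^2$. Therefore $\mathbb E[|\phi_{v_j}|\mathbf 1\{|u^\top X|>4\theta\}]\le p/8$. Since $\mathbb P(|u^\top X|\le4\theta)\le4\theta$, the Cauchy–Schwarz inequality gives
$$\mathbb E|\Sigma|\le\frac{Kp}8+\sqrt{4\theta\,\mathbb E\Sigma^2}\le Kp\Big(\frac18+\sqrt{\frac{40}B+\frac C{B^2}}\Big)\le\frac{Kp}2$$
for large $B$. Summing (3) over $j$ and using (2), we obtain $0\ge\lambda(Kp-Kp/2-Kp/4)$, a contradiction.

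Thus the plausible vectors in any such ball are covered by fewer than $K$ balls of radius $\theta/2$ with plausible centers. Iterating from $\theta=2$ gives a $Bz$-net $\mathcal N$ of the plausible set with
$$\log|\mathcal N|\le\log_2(4/z)\log K\le CL^2.$$
This net depends only on the source sample. Select $\hat u$ from it with the target sample. By Lemma 2, $\|\hat u-w\|\le\tau/2$ outside a further event of probability $\delta/3$.

**Step 3: Local comparison.** Let $\mathcal U=\{v\in\mathbb S_s:\|v-\hat u\|\le\tau/2\}$, which contains $w$. For $u,v\in\mathbb S_s$ with $z=\|u-v\|\in[\Delta,\tau]$, put
$$\psi_{u,v}=\phi_{u,z}\mathbf 1\{\phi_{v,z}=-\phi_{u,z}\}=-\psi_{v,u}.$$
Here $1-(u^\top v)^2\in[z^2/2,z^2]$, so the density of $(u^\top X,v^\top X)$ on $[-z,z]^2$ is at least $e^{-4}/(2\pi z)$. Hence $cz\le\mathbb E|\psi_{u,v}|\le z$. By (1), $\mathbb E_P[Y\psi_{w,v}]\ge cz^{1+\gamma}$ when $c_0$ is small.

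Apply Lemma 3 with $V=CD\log N$. With probability at least $1-\delta/3$, we have $\hat{\mathbb E}[Y\psi_{w,v}]>0$ for all such $v$.

Output $f_u$ for any $u\in\mathcal U$ such that $\hat{\mathbb E}[Y\psi_{u,v}]>0$ for every $v\in\mathcal U$ with $\|u-v\|\ge\Delta$. The vector $w$ qualifies. By antisymmetry, every qualifying $u$ satisfies $\|u-w\|<\Delta$. Lemma 1 finishes the proof. ∎

### B.2 Proof of Theorem 2

Use the targets of Lemma 4, and put $A_v=\{|X_1|\le\theta|v^\top X|\}$. Off $A_v$, the variable $T=w_v^\top X$ has the sign of $X_1$, and $|T|\le2|X_1|$. On $A_v$, both $|T|$ and $2|X_1|$ are at most $2\theta|v^\top X|$. Since $X_1$ and $v^\top X$ are independent,
$$\mathbb E[(\theta|v^\top X|)^r\mathbf 1_{A_v}]\le C_r\theta^{r+1},\qquad r\ge0.\tag{4}$$

**The term $\Delta^2$.** Let $P_0$ have mean $m_0(x)=\kappa\operatorname{sgn}(x_1)(2|x_1|\wedge1)^\gamma$. For the pair $(Q_v,P_0)$, the integrand of $\bar\varepsilon(1)$ vanishes off $A_v$. Hence (4) gives $\bar\varepsilon(1)\le C\theta^{2+\gamma}$. With $\theta=c(\Delta\wedge\sqrt{D/n_Q})$, all these pairs lie in $\Pi(\Delta,\tau)$. Apply Lemma 4(b) to the list of those $v$ under which $\hat f$ has excess risk below $\theta^2/7200$. This gives risk at least $c\theta^2$.

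**The source term.** Let $P_v$ have mean $m_v=m_0$ off $A_v$, and $m_v=\kappa\operatorname{sgn}(T)(|T|\wedge1)^\gamma$ on $A_v$. Then $(Q_v,P_v)\in\Pi_0(\tau)$. By (4),
$$\mathrm{KL}(P_v,P_0)\le2\,\mathbb E(m_v-m_0)^2\le C\theta^{1+2\gamma}.$$
Apply Lemma 4 in the same way with $\theta=c\{(D/n_P)^{1/(1+2\gamma)}\wedge\sqrt{D/n_Q}\wedge1\}$.

**The term $1/n_Q$.** Take the coefficients $e_1\pm\theta e_2$ with $\theta=n_Q^{-1/2}$, and let $T_\pm$ be the corresponding variables $T$. Let $T_*$ be whichever of $T_\pm$ is smaller in absolute value. Use the common source $m=\kappa\operatorname{sgn}(T_*)(|T_*|\wedge1)^\gamma$. Under either target,
$$\bar\varepsilon(z)\le2\kappa z^{1+\gamma}\,\mathbb P(|T_+|\vee|T_-|\le z)\le Cz^{3+\gamma}/\theta.$$
Both pairs therefore lie in $\Pi(\Delta,\tau)$ if $\tau\le c\theta$. The laws of the data have divergence at most $1/2$, and hence total variation distance at most $1/2$. Lemma 1 gives risk at least $c\theta^2$. ∎

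## Appendix C. Proofs for the Algorithms

### C.1 Proof of Theorem 3

There are at most $\lceil 2L\rceil$ rounds. We allow each random step a failure probability $\delta'=\delta/(CL)$. By Lemma 2, the first round starts with $\theta=1$ or $\|u-w\|\le\theta$. We show that a round starting in this state ends with $\|u-w\|\le\theta/2$. Lemma 1 then gives full transfer for the final classifier $f_u$.

Put $b=Mw$, $e=b/\|b\|$ and $g(x)=m(Mx)$. Then $\theta\le\|b\|\le\sqrt2\,\theta$. Relative to $N(0,I_d)$, the law of $MZ$ has density
$$r(x)=\theta^{-1}\exp\{-(\theta^{-2}-1)(u^\top x)^2/2\}\le\theta^{-1}.$$
Write $U\psi(x)=\mathbb E\,\psi(\sqrt{1-\sigma^2}x+\sigma Z)$, so that $F=Ug$.

**Estimating $F$.** We claim that, with probability at least $1-\delta'$,
$$\|\hat F-F\|_{L_2}^2\le\epsilon^2:=a^2h\lambda^2/16.\tag{5}$$
Let $H_\alpha$ be the orthonormal Hermite polynomials. The operator $U$ multiplies $H_\alpha$ by $(1-\sigma^2)^{|\alpha|/2}$. Let $\hat g_\alpha$ be the mean of $Yr(X)H_\alpha(M^{-1}X)$ over $N$ source points. It is unbiased for $\mathbb E[gH_\alpha]$ and has variance at most $1/(N\theta)$. Define
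$$\hat F=\sum_{|\alpha|\le q}(1-\sigma^2)^{|\alpha|/2}\hat g_\alpha H_\alpha,\qquad q=\lceil\sigma^{-2}\log(2/\epsilon^2)\rceil\le CL^2/h^2.$$
The squared truncation error is at most $e^{-q\sigma^2}\le\epsilon^2/2$. By Markov's inequality, $N=\lceil2(d+1)^q/(\theta\epsilon^2\delta')\rceil$ gives (5). Since
$$h^{-2}\le 1\vee\{\theta_0/(a\tau)\}^2\le C(1+k),$$
the sample size and running time are as stated in part (a). Statistical queries for the functions $\sqrt\theta\,r(x)H_\alpha(M^{-1}x)$, with tolerance $N^{-1/2}$, also give (5).

For part (b), draw $Z_1,\dots,Z_N$ once and put $\hat F(x)=N^{-1}\sum_ig(\sqrt{1-\sigma^2}x+\sigma Z_i)$. Then $\mathbb E\|\hat F-F\|_{L_2}^2\le1/N$, so the polynomial number $N=\lceil1/(\epsilon^2\delta')\rceil$ gives (5).

**The sign of $\hat F$ is mostly correct near the boundary.** Define
$$A=\{ah\le|e^\top x|\le h/(2a)\},\qquad A'=\{3ah\le|e^\top x|\le h/(4a)\},$$
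and let $R(x)=(\lambda-\operatorname{sgn}(e^\top x)g(x))_+\mathbf 1_A(x)$. On $A$ we have $a^2z\le|w^\top Mx|\le z$. Since $z\in[\Delta,\tau]$ and $r\le1/\theta$,
$$\mathbb ER\le\frac{\bar\varepsilon(z)}{\theta a^2z}\le\frac{c_0z^\gamma h}{a^3}\le a^2\lambda h,$$
provided $c_0\le\kappa a^{5+2\gamma}$.

Let $x\in A'$. The point $\sqrt{1-\sigma^2}x+\sigma Z$ lies in $A$, on the same side as $x$, unless $\sigma|e^\top Z|>ah$. That event has probability at most $\lambda/8$. Hence
$$\operatorname{sgn}(e^\top x)F(x)\ge3\lambda/4-UR(x).$$
It follows that $\operatorname{sgn}\hat F(x)=\operatorname{sgn}(e^\top x)$ on $A'\setminus E$, where
$$E=\{UR>\lambda/4\}\cup\{|\hat F-F|>\lambda/4\}.$$
Since $\mathbb E\,UR=\mathbb ER$, Markov's inequality and (5) show that $E$ has Gaussian measure at most $5a^2h$.

**Good base points.** Write $x=\sqrt{1-h^2}x_0+hy$ and $o=\sqrt{1-h^2}\,e^\top x_0/h$, so that $e^\top x=h(o+e^\top y)$. Call $x_0$ *good* if $|o|\le1$ and $\mathbb P_y(x\in E)\le a$. The vector $x$ is marginally standard normal, so $x_0$ is good with probability at least $h/3-5ah\ge h/4$. Thus some base point is good with probability at least $1-\delta'$. If $h=1$, every base point is good.

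For a good $x_0$,
$$\mathbb P_y(x\notin A')\le\mathbb P(|o+e^\top y|<3a)+\mathbb P\big(|e^\top y|>\tfrac1{4a}-1\big)\le4a.$$
So $\operatorname{sgn}\hat F(x)$ and $\operatorname{sgn}(o+e^\top y)$ differ with probability at most $5a$. We also have $\mathbb E[y\operatorname{sgn}(o+e^\top y)]=2\varphi(o)e$. By the Cauchy–Schwarz inequality,
$$\|\mathbb E_y[y\operatorname{sgn}\hat F(x)]-2\varphi(o)e\|\le2\sqrt{5a}.$$
For the first good base point, the Monte Carlo error is at most $\sqrt a$ with probability at least $1-\delta'$. Since $2\varphi(o)\ge0.48$, the normalized average $\hat e$ satisfies $\|\hat e-e\|\le25\sqrt a=1/40$.

**Undoing the magnification.** If $\theta=1$, then $M=I$ and $e=w$, so the candidate is within $1/40$ of $w$. Otherwise write
$$\|b\|M^{-1}(\hat e-e)=tu+v,\qquad v\perp u.$$
Then $|t|\le\sqrt2/40$ and $\|v\|\le\sqrt2\,\theta/40$, and
$$\|b\|M^{-1}\hat e=(1+t)w+t(u-w)+v.$$
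After division by $1+t$, this vector is within $\theta/10$ of $w$. Its normalization is therefore within $\theta/5$ of $w$.

If $h=1$, this candidate is the new $u$. If $h<1$, then $\theta>a\tau$, and the list has at most $e^{CL}$ elements. By Lemma 2, selection with a batch of size at least $cn_Q/L$ adds at most $CL/\sqrt{n_Q}\le a\tau/4$ to the error. In both cases the new $u$ is within $\theta/2$ of $w$. ∎

### C.2 Proof of Theorem 4

Let $B\ge4$ be a large constant and put $\theta_0=\tau/(B\ell)$. Select $u$ from $\mathbb S_s$. By Lemma 2, $\|u-w\|\le\theta_0/4$ with probability at least $1-\delta/2$. The convex set
$$\mathcal K=\{v:u^\top v=1,\ \|v\|_1\le2\sqrt s\}$$
then contains $u$ and $w_*=w/(u^\top w)$, and $\|u-w_*\|\le\theta_0$.

Start at $v=u$, and run epochs with $\theta=\theta_0,\theta_0/2,\dots$ while $\theta>\Delta$. We show that an epoch reduces the bound on $\|v-w_*\|$ from $\theta$ to $\theta/2$. This suffices by Lemma 1, because $\|v/\|v\|-w\|\le\|v-w_*\|$ when $v$ and $w_*$ have norm at least one.

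**A direction of progress.** Put $c_1=\kappa\,32^{-1-\gamma}/4$, $h=c_1\theta^{1+\gamma}/8$ and $z=B\ell\theta\in[\Delta,\tau]$. Let
$$A=\{|v^\top X|\le h\},\qquad G=\mathbb E_P[YX\mid A].$$
Then $\mathbb P(A)\ge h/5$. Also $\|G\|\le1$, since $\mathbb E[XX^\top\mid A]\preceq I$.

Suppose that $\theta/4\le\|v-w_*\|\le\theta$. Since $w_*-v\perp u$ and $\|v-u\|\le1/2$, the component of $w_*$ orthogonal to $v$ has norm $\rho\in[\theta/8,\theta]$. Given $A$, we have $w_*^\top X=\rho Z+\zeta$, where $Z\sim N(0,1)$ and $|\zeta|\le2h\le\theta/16$. Now
$$S|T|\ge\kappa|T|^{1+\gamma}\mathbf 1\{|T|\le z\}-|T|(\kappa|T|^\gamma-S)_+\mathbf 1\{|T|\le z\}-|T|\mathbf 1\{|T|>z\}.$$
We bound the conditional means of the three terms given $A$.

- On $\{1\le|Z|\le2\}$ we have $\theta/32\le|T|\le3\theta$. So the first mean is at least $c_1\theta^{1+\gamma}=8h$.
- Since $|T|\le\theta(|Z|+1)$, the third is at most $3\theta e^{-B^2\ell^2/8}\le3e^{-B^2/8}\theta^{1+\gamma}$. This is at most $h$ for large $B$.
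- The second is at most $5\bar\varepsilon(z)/h\le5c_0(B\theta)^{2+2\gamma}/h$. This is at most $h$ for small $c_0$.

Hence
$$G^\top(w_*-v)\ge\|w_*\|\,\mathbb E[S|T|\mid A]-h\ge5h.$$

**The update.** Let $\xi=h/(12\sqrt s)$. Take $CsL/h^3$ fresh source points, and let $\hat G$ be the mean of $YX$ over those in $A$. By sub-Gaussian concentration, $\|\hat G-G\|_\infty\le\xi$ at all steps simultaneously with probability at least $1-\delta/2$.

Form $\tilde G$ by setting to zero the entries of $\hat G$ of size at most $2\xi$. Then $|\tilde G_i|\le2|G_i|$ and $\|\tilde G-G\|_\infty\le3\xi$. Thus $\|\tilde G\|\le2$ and $|(\tilde G-G)^\top(w_*-v)|\le h$.

Replace $v$ by the Euclidean projection of $v+h\tilde G$ onto $\mathcal K$. If $\|v-w_*\|\in[\theta/4,\theta]$, the squared distance to $w_*$ falls by at least $8h^2-4h^2$. If $\|v-w_*\|<\theta/4$, the new distance is at most $\theta/4+2h\le\theta/2$. So $\lceil\theta^2/(4h^2)\rceil\le C\theta^{-2\gamma}$ steps complete the epoch. Summing over epochs, we use at most $CsL\Delta^{-3-5\gamma}$ source points. ∎

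## Appendix D. Proofs of the Computational Lower Bounds

### D.1 Proof of Theorem 5

Use Lemma 4 with $\theta^2=c_1\{1\wedge (D/n_Q)\}$, where $c_1\le1$ is small enough that $n_Q\theta^2\le\log|\mathcal V|$. Pair $Q_v$ with the source
$$m_v(x)=\operatorname{sgn}\sin(w_v^\top x/\tau)=\frac4\pi\sum_{j\text{ odd}}\frac{\sin(jw_v^\top x/\tau)}j,$$
where the series converges in $L_2$. Since $S=1$ on $\{0<|T|\le\tau\}$, the pair lies in $\Pi_0(\tau)$.

**The sources are nearly orthogonal.** If $b^\top b'\ge0$, then
$$0\le\mathbb E[\sin(b^\top X)\sin(b'^\top X)]=\tfrac12\big(e^{-\|b-b'\|^2/2}-e^{-\|b+b'\|^2/2}\big)\le\tfrac12e^{-\|b-b'\|^2/2}.$$
For $v\ne v'$ we have $w_v^\top w_{v'}\ge0$ and
$$\|jw_v-j'w_{v'}\|^2=(j-j')^2+jj'\|w_v-w_{v'}\|^2\ge jj'\theta^2/9.$$
Since $\theta^2/\tau^2=c_1k$ and $k\ge C$,
$$0\le\mathbb E[m_vm_{v'}]\le\sum_{j,j'\ge1}e^{-jj'c_1k/18}\le\alpha:=e^{-c_1k/20}\vee|\mathcal V|^{-1/4}.$$

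**A query detects few sources.** We use the counting argument of Szörényi (2009). Suppose that $J\ge1$ indices $v$ satisfy $|\mathbb E[\chi m_v]|>\sqrt{2\alpha}$. Summing these $m_v$ with the appropriate signs and applying the Cauchy–Schwarz inequality gives $2\alpha J^2<J+\alpha J^2$. Hence $J<1/\alpha\le|\mathcal V|^{1/4}$.

**Accounting for the target sample.** For small $c$, the hypotheses give $\xi\ge\sqrt{2\alpha}$ and at most $|\mathcal V|^{1/4}$ queries. Let the oracle answer $0$ whenever this is valid, and answer exactly otherwise.

Given the target sample and the learner's random seed, run the learner with every answer set to $0$. List each $v$ for which one of these answers is invalid. Add the $v$, if there is one, under which the output has excess risk below $\theta^2/7200$. The list has at most $|\mathcal V|^{1/2}+1$ elements, and it depends only on the target sample and the seed.

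By Lemma 4(b), the list misses a uniformly drawn true $v$ with probability at least $1/2$. On that event the actual run coincides with the all-zero run, and its excess risk is at least $\theta^2/7200$. Some fixed $v$ therefore has the stated property. ∎

### D.2 Proof of Theorem 6

We work in $\mathbb R^s$ and append independent standard normal coordinates to all covariates. Let $c_1$ be a small absolute constant. The constant $c$ in the theorem will be chosen small relative to $c_1$. Put
$$\rho^2=c_1/n_Q,\qquad\theta=\rho\sqrt s\le\sqrt{c_1},\qquad p=8\tau.$$
The bound on $n$ gives $n<s$ and $p\sqrt n\le8\sqrt{c/c_1}\,\theta$.

**Embedding the hidden vector.** Draw independently a vector $\zeta\sim N(0,\rho^2I_s)$, a Haar orthogonal matrix $O$, and a number $R$ distributed as $\|\zeta\|$. Answer "null" if $R<p\sqrt n$. Otherwise define
$$g=\sqrt{R^2-p^2n}\;Oe_{n+1},\qquad\beta_\pm=e_1+\zeta\pm g.$$
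The reduction knows these vectors. Under the planted law with hidden vector $v$, define also
$$\zeta'=g+p\sqrt n\,O(v,0),\qquad\beta=e_1+\zeta+\zeta'.$$
The vector $\zeta'$ has norm $R$ and an independent uniform direction. For the analysis, set $\zeta'=R\,Oe_1$ when $R<p\sqrt n$. Then $\zeta'\sim N(0,\rho^2I_s)$ is independent of $\zeta$. Consequently, the known vector
$$H=e_1+2\zeta=\beta+(\zeta-\zeta')\tag{6}$$
equals $\beta$ plus $N(0,2\rho^2I_s)$ noise that is independent of $\beta$.

Since $s\ge C$, the event
$$E=\{\theta/2\le R\le2\theta,\ \ \|\zeta\|\le2\theta,\ \ |\cos\angle(Oe_{n+1},e_1+\zeta)|\le1/2\}$$
has probability at least $0.99$. On $E$, for small $c_1$ and $c$, we have $R\geq p\sqrt n$ and $\|g\|\ge\theta/4$, and
$$\tfrac12\le\|\beta\|\le2,\qquad\angle(\beta_+,\beta_-)\ge\theta/5,\qquad\angle(\beta,\beta_+)\le C\sqrt{c/c_1}\,\theta.\tag{7}$$

**Simulating the target sample.** If $\Lambda_i/2$ has the Kolmogorov distribution and $Z_i$ is an independent standard normal variable, then $\Lambda_iZ_i$ is standard logistic (Andrews and Mallows, 1974). Draw $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_{n_Q})$ and an $n_Q\times s$ standard Gaussian matrix $\mathbf X$.

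The Kolmogorov distribution function is
$$\frac{\sqrt{2\pi}}x\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8x^2)}\le Ce^{-1/x^2},$$
so $\Lambda_i^{-2}$ has exponential tails. By Chevet's inequality and $n_Q\ge s\log s$,
$$\mathbb E\|\Lambda^{-1}\mathbf X\|_{\rm op}\le\mathbb E\|\Lambda^{-1}\|_F+\sqrt s\,\mathbb E\|\Lambda^{-1}\|_{\rm op}\le C\big(\sqrt{n_Q}+\sqrt{s\log n_Q}\big)\le C\sqrt{n_Q}.$$
For small $c_1$, the matrix $\Gamma=\Lambda^2-2\rho^2\mathbf X\mathbf X^\top$ is therefore positive semidefinite with probability at least $0.99$. Answer "null" if it is not.

Otherwise draw $W\sim N(0,\Gamma)$. Take the rows of $\mathbf X$ as target covariates and the signs of $\mathbf XH+W$ as their labels. By (6), conditionally on $(\beta,\mathbf X,\Lambda)$,
$$\mathbf XH+W\sim N(\mathbf X\beta,\Lambda^2).$$
Given $\beta$, the simulated sample is thus within total variation distance $0.01$ of a logistic sample with coefficient $\beta$.

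**Simulating the source sample.** For each of $n_P$ CLWE samples $(x,t)$, draw $x'\sim N(0,I_{s-n})$ and put
$$X=O(x,x'),\qquad\Phi=t+\beta_+^\top X/p\pmod1.$$
Under the planted law, $\Phi=\beta^\top X/p+\nu Z \pmod 1$. Conditionally on $(\zeta,O,R,v)$, these pairs are i.i.d. with $X\sim N(0,I_s)$, and their law depends only on $\beta$. The two simulated samples are therefore independent given $\beta$. Suppose that $1/2\le\|\beta\|\le2$. Then $|2\pi\beta^\top X/p|\le\pi/2$ on $\{|T|\le\tau\}$.

If $\gamma\ge1$, draw $Y\in\{-1,1\}$ with conditional mean $\sin(2\pi\Phi)$. Then
$$m(x)=e^{-2\pi^2\nu^2}\sin(2\pi\beta^\top x/p).$$
With $\nu=1/10$, this gives $S\ge|T|/(5\tau)\ge\kappa|T|^\gamma$ on $\{|T|\le\tau\}$. The pair lies in $\Pi_0(\tau)$.

If $\gamma<1$, put $Y=\operatorname{sgn}\sin(2\pi\Phi)$. The normal variable $\beta^\top X/p$ has standard deviation at least $1/16$, so its fractional part has a bounded density. Hence $Y$ differs from $\operatorname{sgn}\sin(2\pi\beta^\top X/p)$ with probability at most $C\nu$. With $\nu=c/n_P$, all labels agree with these noiseless labels with probability at least $0.99$. The noiseless labels define a pair in $\Pi_0(\tau)$.

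**The test.** Run the algorithm on the two samples, enforcing the time bound $\mathsf T$, to obtain $\hat f$. Draw $\lceil C/\theta^2\rceil$ fresh Gaussian points. Answer "planted" if $\hat f$ agrees with $f_{\beta_+}$ on strictly more of them than it agrees with $f_{\beta_-}$. Otherwise answer "null".

Under the planted law, with probability at least $0.87$, both (7) and $\mathcal E_Q(\hat f)\le cs/n_Q=(c/c_1)\theta^2$ hold. By Lemma 1 and (7), for small $c$,
$$\mathbb P_X(\hat f\ne f_{\beta_+})\le C\sqrt{c/c_1}\,\theta\le\frac\theta{20\pi},\qquad\mathbb P_X(\hat f\ne f_{\beta_-})\ge\frac{3\theta}{20\pi}.$$
By Hoeffding's inequality, the test answers "planted" with overall probability at least $0.85$.

Under the null law, each $\Phi$ is uniform and independent of $(X,\zeta,O,R)$, and each $X$ is standard normal given $(\zeta,O,R)$. The source sample is therefore independent of $(\zeta,O,R)$. The target sample does not involve $(O,R)$. Hence $g$ is symmetric and independent of $(\zeta,\hat f)$. Replacing $g$ by $-g$ exchanges $\beta_+$ and $\beta_-$, so the test answers "planted" with probability at most $1/2$.

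These bounds hold for every hidden vector $v$. Independent repetitions therefore distinguish the two laws with exponentially small error probability. ∎
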